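# A Sharp Order–Error Trade-off for Reduced-Order Safety Certificates of Minimum-Speed Fleets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulation function transfers safety from a reduced-order model (ROM) to a full-order system, at a cost set by the residual error between the two. We determine how small this error can be, as a function of the ROM dimension $n$, for $m$ planar vehicles whose speeds cannot fall below $v>0$. We assume that the feedback is locally Lipschitz, that the ROM state determines the positions, and that the certified set contains every well-separated formation in a bounded region, with arbitrary headings. If the fleet avoids two suitably spaced obstacles and $2m\le n\le 3m$, the certified velocity error is at least $v\sqrt{3m-n}$, for every choice of ROM, controllers and simulation function. A constant-speed fleet with room to turn attains this value for each $n$. Without the avoidance requirement, the same fleet tracks a $2m$-dimensional single integrator with zero residual error. The proof shows that, at every time, some two runs share a ROM state while $3m-n$ vehicles move in exactly opposite directions.

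## I. Introduction

A control barrier function (CBF) [2] is much easier to design for a simple model than for the vehicle it represents. Layered designs therefore enforce safety on a reduced-order model (ROM) and ask the full-order model (FOM) to track the resulting commands [3]. Cohen, Csomay-Shanklin, Compton, Molnar and Ames [1] gave this method a general form, in which any projection of the state may serve as the ROM if a simulation function [4] bounds the tracking error. Their theorem yields an invariant set, inflated according to two residuals: an offset $\iota$ in the simulation function and a model discrepancy $\delta$. They argue that such a function is a mild requirement for aerial and legged robots, and they place no condition on the dimension of the ROM. This leaves open whether a better projection or tracker can always make the residuals small.

Later work has widened the sufficient conditions for transferring safety [5]–[8]. The known obstructions address other questions. Those of [9], [10] rule out safe continuous controllers altogether, and that of [11] concerns unstable dynamics discarded by a given encoder. Closest to our question are lower bounds for autoencoders: a compact set of positive reach with nonzero homology in degree $n$ or higher cannot be accurately encoded in $\mathbb R^n$ (see [12], [13, Thm. 4], and [14] for dynamics). Those bounds concern a fixed set. In layered control, the designer also chooses the feedback and can use it to squeeze the states onto a thinner set.

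In this paper, we show that safety limits this squeezing. We consider $m$ planar vehicles with minimum speed $v$, such as fixed-wing aircraft, under locally Lipschitz feedback. The ROM must determine the positions, and the certificate must cover all well-separated formations in a bounded region, with all headings. Under these assumptions:

- Avoiding two suitably spaced obstacles forces a residual velocity error of at least $v\sqrt{3m-n}$ on every ROM of dimension $n\le3m$ (Theorem 3).
- Mutual collision avoidance, with no obstacles, gives the same bound with $3m-3$ in place of $3m$ (Corollary 1).
- The first bound is attained for every $2m\le n\le3m$ by a constant-speed fleet with room to turn. Without avoidance, that fleet has zero residual error at $n=2m$ (Theorem 4).

The homological argument cannot give these results. The space of positions and headings that avoid two points has the homotopy type of a $2m$-dimensional complex, so that argument stops at $n=2m$. We use instead an idea of Bestvina, Kapovich and Kleiner [15], who adapted van Kampen's embedding obstruction to groups. In their count a free group of rank two contributes two dimensions and $\mathbb Z$ contributes one. The factor $\sqrt{3m-n}$ has the form of the classical widths of a cube [16]. Our contribution is to show that this obstruction constrains every safe closed loop in the class above, and to turn it into an exact error bound. The results do not cover hybrid feedback or vehicles that can stop, such as the two robots in [1].

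## II. Preliminaries and Problem Formulation

**Notation:** We identify the plane with $\mathbb C$, with real inner product $\langle\cdot,\cdot\rangle$. The Euclidean and induced norms are written $\|\cdot\|$, and $a_+=\max\{a,0\}$. Two nonzero complex numbers are *opposite* if their ratio is a negative real number.

**Topology:** We use homotopy lifting in the following form. If $\gamma:[0,1]\times Z\to\mathbb C\setminus\{0\}$ is continuous and $\gamma(0,\cdot)=1$, then $\gamma$ has a continuous real-valued argument. In particular, every nonvanishing continuous function on $\mathbb R^N$ has a continuous argument, unique up to an additive constant. If the function has positive real part, this argument is bounded. We also use the Borsuk–Ulam theorem [17, §4].

**Theorem 1.** *Let $U\subset\mathbb R^N$ be bounded and open, with $0\in U=-U$. Every odd continuous map $\partial U\to\mathbb R^{N-1}$ has a zero.*

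**Reduced-order models:** We recall the setting of [1]. The FOM is $\dot x=F(x,u)$ on a smooth manifold $\mathcal X$, closed by an *interface* $u=k(x)$. Both $F$ and $k$ are locally Lipschitz, and $\varphi_t$ denotes the closed-loop flow. Controller states may be included in $x$.

A ROM of order $n$ consists of a differentiable projection $y=\Pi(x)$ into an open set $\mathcal Y\subseteq\mathbb R^n$, an input projection $\psi(x)$, and dynamics $f,g$. Its discrepancy $d$ is defined by
$$D\Pi(x)F(x,k(x))=f(y)+g(y)\psi(x)+d(x).\tag{1}$$
Given a ROM controller $\kappa(y)$, a *simulation function* is a $C^1$ function $V$ satisfying
$$V(x)\ge\rho\|\psi(x)-\kappa(\Pi(x))\|^2,\qquad \dot V(x)\le-\lambda V(x)+\iota\tag{2}$$
on a sublevel set $\Omega_\beta=\{V\le\beta\}$. Here $\rho,\lambda>0$ and $0\le\iota/\lambda<\beta$.

Suppose that a $C^1$ function $h(y)$ and positive gains $\alpha,\varepsilon,\sigma,\mu$ satisfy
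$$L_fh+L_gh\,\kappa>-\alpha h+\frac{\|L_gh\|^2}{\varepsilon}+\frac{\|\nabla h\|^2}{\sigma},\qquad \lambda\ge\alpha+\frac{\varepsilon\mu}{4\rho}.\tag{3}$$
Then [1, Thm. 2] gives forward invariance of
$$\Big\{x\in\Omega_\beta: h(\Pi(x))-\frac{V(x)}{\mu}+\Gamma\ge0\Big\},\qquad \Gamma=\frac1\alpha\Big(\frac\sigma4\sup_{\Omega_\beta}\|d\|^2+\frac\iota\mu\Big).\tag{4}$$
We call $\Gamma$ the *inflation*.

**Fleets:** The FOM describes $m\ge1$ vehicles with $C^1$ positions $p:\mathcal X\to\mathbb C^m$. Their velocities $w(x)=Dp(x)F(x,u)$ do not depend on $u$ and satisfy
$$|w_j(x)|\ge v>0\qquad(x\in\mathcal X,\ 1\le j\le m).$$
The dynamics and the dimension of $\mathcal X$ are otherwise arbitrary.

Fix a spacing $D>0$ and obstacle centers $o_1=0$ and $o_2=(m+1)D$. Let $\mathcal P\subset\mathbb C^m$ be the compact set of formations in which

- $|p_j|\le(m+1)^2D$ for all $j$, and
- the points $o_1,o_2,p_1,\dots,p_m$ are pairwise at least $D$ apart.

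We assume a continuous *launch map* $s:\mathcal P\times(\mathbb S^1)^m\to\mathcal X$ that returns a state with the given positions and velocity directions. Steady straight flight is the natural choice. Its compact image $\mathcal K$ is the set of *launch states*. A safety system that can be engaged in any well-separated formation, whatever the headings, must cover such a set.

**Example 1.** Our running example is the $4m$-dimensional fleet
$$\dot p_j=ve^{\mathrm i\theta_j},\qquad\dot\theta_j=\omega_j,\qquad\dot\omega_j=u_j,\tag{5}$$
with $\theta_j$ taken modulo $2\pi$, launched with $\omega=0$. Each vehicle has two standard ROMs, both with $d=0$. The single integrator has state $p_j$ and input $w_j$. The Dubins model has state $(p_j,\theta_j)$ and input $\omega_j$. The latter has order three, since $(p_j,\theta_j)\mapsto(e^{\operatorname{Re}p_j+\mathrm i\theta_j},\operatorname{Im}p_j)$ is a diffeomorphism onto an open subset of $\mathbb R^3$.

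**Definition 1.** A *certificate of order $n$* consists of a ROM of order $n$, controllers $\kappa$ and $k$, a simulation function $V$, and a set $\mathcal W\subseteq\Omega_\beta$, such that:

- **(C1)** $p=P\circ\Pi$ for some $C^1$ map $P:\mathcal Y\to\mathbb C^m$;
- **(C2)** solutions starting in $\mathcal W$ exist for all $t\ge0$ and remain in $\mathcal W$;
- **(C3)** $\mathcal K\subseteq\mathcal W$;
- **(C4)** $p_j(x)\notin\{o_1,o_2\}$ for all $x\in\mathcal W$ and all $j$.

Its *residual error* is
$$E=\ell_g\sqrt{\frac{\iota}{\lambda\rho}}+\ell_d\,\delta,$$
where $\ell_g=\sup_{\Pi(\mathcal W)}\|DP\,g\|$, $\ell_d=\sup_{\Pi(\mathcal W)}\|DP\|$ and $\delta=\sup_{\mathcal W}\|d\|$ are required to be finite.

The constants $\ell_g$ and $\ell_d$ convert the two residuals into physical velocity. Both equal one for the single integrator. Condition (C1) holds in every example of [1]. The set $\mathcal W$ may be (4), but its invariance may also be established in any other way. Condition (C4) is weak: an inflated set may overlap the obstacles, as long as it misses their centers.

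Our problem is to find the least possible $E$ for each order $n$.

## III. Spreading Families of Formations

We will follow each vehicle's heading and its bearings from the two obstacles, as real numbers rather than modulo $2\pi$. Over a finite time, a safe closed loop changes these angles by a bounded amount. We therefore need a property that survives bounded changes.

**Definition 2.** A continuous map $A:\mathbb R^N\to\mathbb R^{N'}$ is *spreading* if $\|A(\xi)-A(-\xi)\|\to\infty$ as $\|\xi\|\to\infty$.

Adding a bounded continuous map preserves this property. The next lemma is a variant of Ky Fan's covering theorem [18], and we give a direct proof.

**Lemma 1.** *Let $A:\mathbb R^N\to\mathbb R^{N'}$ be spreading and $Y:\mathbb R^N\to\mathbb R^n$ be continuous, with $n<N$. There is $\xi$ such that $Y(\xi)=Y(-\xi)$ and $|A_l(\xi)-A_l(-\xi)|=\pi$ for at least $N-n$ indices $l$.*

*Proof.* Put $\nu=N-n$ and $\Delta(\xi)=A(\xi)-A(-\xi)$. The set $U=\{\xi:\max_l|\Delta_l(\xi)|<\pi\}$ is open, bounded and symmetric, and contains $0$. On $\partial U$ we have $\max_l|\Delta_l|=\pi$.

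For $0<\eta<\pi$, define the odd continuous functions
$$\chi_l=\operatorname{sgn}(\Delta_l)\,(|\Delta_l|-\pi+\eta)_+.$$
Consider the map with components
$$Y(\xi)-Y(-\xi),\qquad \sum_{l=1}^{N'}l^{a}\chi_l(\xi)\quad(a=0,\dots,\nu-2).$$
It is odd and takes values in $\mathbb R^{n+\nu-1}=\mathbb R^{N-1}$. By Theorem 1 it vanishes at some $\xi_\eta\in\partial U$.

At $\xi_\eta$, at least one $\chi_l$ is nonzero. If fewer than $\nu$ were nonzero, the vanishing sums would give a nontrivial solution of a nonsingular Vandermonde system. Hence at least $\nu$ indices satisfy $\pi-\eta<|\Delta_l(\xi_\eta)|\le\pi$. Let $\eta\to0$ along a sequence for which this index set is constant and $\xi_\eta$ converges in the compact set $\partial U$. The limit has the required properties. ∎

We next construct a family of well-separated formations with two spreading parameters per vehicle.

**Lemma 2.** *There is a continuous map $z:\mathbb R^{2m}\to\mathbb C^m$ such that:*

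1. *all distances among $0,1,z_1,\dots,z_m$ lie in $[1/(m+1),\,m+1]$;*
2. *the $2m$ continuous arguments of $z_j$ and $z_j-1$ form a spreading map.*

*Proof.* **Step 1: one vehicle.** Define $\tau=(\tau_0,\tau_1):\mathbb R^2\to\mathbb R^2$ by
$$\tau_0(b_1,b_2)=\operatorname{sgn}(b_1)\big(|b_1|-(b_2)_+\big)_+,\qquad \tau_1(b_1,b_2)=(b_2-|b_1|)_+.$$
This map is continuous and positively homogeneous, and $\tau_0\tau_1=0$. Its image consists of three rays. They will represent circling $0$ in either direction and circling $1$ counterclockwise.

We claim that $\tau(b)\ne\tau(-b)$ for $b\ne0$. By symmetry, assume $b_2\ge0$. If $b_1\ne0$, then $\tau_0(-b)=-b_1$, whereas $\tau_0(b)$ is zero or has the sign of $b_1$. If $b_1=0$, then $\tau_1(b)=b_2>0=\tau_1(-b)$. This proves the claim. By homogeneity and compactness of the unit circle, $\tau$ is spreading.

**Step 2: distinct vehicles.** Let $a_j=j/(m+1)$ for $0\le j\le m+1$. For $1\le j\le m$, choose a continuous $\phi_j:\mathbb R\to[0,1]$ with $\phi_j(a_j)=1$ and $\phi_j(a_l)=0$ for $l\ne j$. The twists
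$$S^0_{j,t}(\zeta)=\zeta e^{\mathrm it\phi_j(|\zeta|)},\qquad S^1_{j,t}(\zeta)=1+(\zeta-1)e^{\mathrm it\phi_j(1-|\zeta-1|)}$$
are homeomorphisms of $\mathbb C$, with inverses obtained by changing the sign of $t$. They fix every $a_l$ with $l\ne j$, including $0$ and $1$. For $b\in\mathbb R^2$, put
$$T_{j,b}=S^0_{j,\tau_0(b)}\circ S^1_{j,\tau_1(b)},\qquad\zeta_j(b)=T_{j,b}(a_j).$$

If $\tau_1=0$, then $\zeta_j=a_je^{\mathrm i\tau_0}$. If $\tau_0=0$, then $\zeta_j=1-(1-a_j)e^{\mathrm i\tau_1}$. Thus $\zeta_j$ lies on a compact figure-eight $\Sigma_j$ that misses $0$ and $1$. In both cases, $\zeta_je^{-\mathrm i\tau_0}$ and $(1-\zeta_j)e^{-\mathrm i\tau_1}$ have positive real part. Therefore
$$\big(\arg\zeta_j(b),\ \arg(\zeta_j(b)-1)\big)-\tau(b)\quad\text{is bounded.}\tag{6}$$

For $\xi=(\xi_1,\dots,\xi_m)\in(\mathbb R^2)^m$, define
$$\tilde z_j(\xi)=T_{1,\xi_1}\circ\dots\circ T_{m,\xi_m}(a_j),\qquad0\le j\le m+1.$$
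These points are distinct, with $\tilde z_0=0$ and $\tilde z_{m+1}=1$. For $1\le j\le m$ we have $\tilde z_j=\Phi_j(\zeta_j(\xi_j))$, where $\Phi_j=T_{1,\xi_1}\circ\dots\circ T_{j-1,\xi_{j-1}}$.

For $o\in\{0,1\}$, the ratio $(\Phi_j(\zeta)-o)/(\zeta-o)$ is a nonvanishing continuous function of $(\xi_1,\dots,\xi_{j-1},\zeta)\in\mathbb R^{2(j-1)}\times\Sigma_j$. Scaling the $\xi_l$ to zero deforms it to the constant $1$, so it has a continuous argument. Together with (6) and compactness of $\Sigma_j$, this gives
$$\big(\arg\tilde z_j,\ \arg(\tilde z_j-1)\big)=\tau(\xi_j)+R_j(\xi),\tag{7}$$
where $R_j$ is bounded on every set on which $\xi_1,\dots,\xi_{j-1}$ are bounded.

Consider a set of parameters on which the values of (7) at $\xi$ and $-\xi$ have bounded difference for every $j$. Since $R_1$ is bounded and $\tau$ is spreading, $\xi_1$ is bounded on this set. Then $R_2(\pm\xi)$ is bounded, so $\xi_2$ is bounded, and so on. Hence the arguments in (7) form a spreading map.

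**Step 3: uniform separation.** The twists can bring points very close together. We repair this by passing to the *spatial ranks* used in statistics [19]:
$$q_j=\sum_{l\ne j}\frac{\tilde z_j-\tilde z_l}{|\tilde z_j-\tilde z_l|},\qquad 0\le j\le m+1.$$
For nonzero $a,b\in\mathbb C$ we have $\langle a/|a|-b/|b|,\,a-b\rangle\ge0$. Apply this to the terms of $q_j-q_l$ that come from each third point. The two remaining terms give
$$\langle q_j-q_l,\ \tilde z_j-\tilde z_l\rangle\ge2|\tilde z_j-\tilde z_l|\qquad(j\ne l).$$
Since $|q_j|\le m+1$, it follows that
$$2\le|q_j-q_l|\le2(m+1),\qquad\operatorname{Re}\frac{q_j-q_l}{\tilde z_j-\tilde z_l}>0.$$

Set $z_j=(q_j-q_0)/(q_{m+1}-q_0)$, so that $z_0=0$ and $z_{m+1}=1$. The first assertion follows from the bounds on $|q_j-q_l|$. Each ratio $(z_j-z_l)/(\tilde z_j-\tilde z_l)$ is a quotient of two functions with positive real part, so it has a bounded continuous argument. Passing from $\tilde z$ to $z$ thus changes (7) by a bounded amount, which proves the second assertion. ∎

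## IV. Limits of Safety-Critical Control with ROMs

We first show that no continuous summary of dimension below $3m$ can keep track of the $3m$ directions of
$$p_j-o_1,\qquad p_j-o_2,\qquad w_j\qquad(1\le j\le m).\tag{8}$$

**Theorem 2.** *Fix $t\ge0$. Suppose that all solutions from $\mathcal K$ exist on $[0,t]$ and that no vehicle meets $o_1$ or $o_2$ during this time. Let $Y:\mathcal K\to\mathbb R^n$ be continuous, with $n<3m$. Then there are $x,x'\in\mathcal K$ with $Y(x)=Y(x')$ such that at least $3m-n$ of the vectors (8) have opposite values at $\varphi_t(x)$ and $\varphi_t(x')$.*

The two launch states may depend on $t$, but the conclusion does not weaken as $t$ grows.

*Proof.* Denote the vectors (8) by $\gamma_1,\dots,\gamma_{3m}$. With $z$ from Lemma 2, we have $(m+1)Dz(\xi)\in\mathcal P$. We may therefore define
$$X(\xi,\theta)=s\big((m+1)Dz(\xi),\,(e^{\mathrm i\theta_j})_j\big)\in\mathcal K,\qquad(\xi,\theta)\in\mathbb R^{2m}\times\mathbb R^m.$$
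The continuous arguments of $\gamma_l\circ X$ are those of Lemma 2 together with $\theta$. They form a spreading map on $\mathbb R^{3m}$.

Each ratio $\gamma_l(\varphi_{t'}(x))/\gamma_l(x)$ is continuous and nonzero for $(t',x)\in[0,t]\times\mathcal K$, and equals $1$ at $t'=0$. It therefore has a continuous argument, which is bounded because $[0,t]\times\mathcal K$ is compact. Consequently, the arguments of $\gamma_l\circ\varphi_t\circ X$ also form a spreading map.

Apply Lemma 1 to this map and to $Y\circ X$. At the resulting parameter, take $x=X(\xi,\theta)$ and $x'=X(-\xi,-\theta)$. ∎

Our main result follows by taking $Y$ to be the ROM state at time $t$.

**Theorem 3.** *Every certificate of order $n\le3m$ satisfies $n\ge2m$ and*
$$E\ge v\sqrt{3m-n}.\tag{9}$$
*If it is obtained from (3) and (4), its inflation satisfies*
$$\Gamma\ge\frac{v^2(3m-n)}{4\alpha\,(\ell_g^2/\varepsilon+\ell_d^2/\sigma)}.\tag{10}$$

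In particular, the uninflated case of [1, Thm. 2], in which $\iota=0$ and $d=0$, cannot supply a certificate of order below $3m$. The bound (9) involves no gain, bandwidth or Lipschitz constant. It applies to centralized controllers and to projections that mix the states of all the vehicles.

*Proof.* Assume $n<3m$, since otherwise there is nothing to prove. The velocity predicted by the ROM and the error of this prediction are
$$\hat w(y)=DP(y)\big(f(y)+g(y)\kappa(y)\big),\qquad \mathbf e(x)=w(x)-\hat w(\Pi(x)).$$
By (1) and (C1), $\mathbf e=DP\,g\,(\psi-\kappa)+DP\,d$. For $x\in\mathcal W$, conditions (2) and (C2) give $V(\varphi_t(x))\le\beta e^{-\lambda t}+\iota/\lambda$. Hence
$$\|\mathbf e(\varphi_t(x))\|\le E+\ell_g\sqrt{\beta/\rho}\;e^{-\lambda t/2}\qquad(x\in\mathcal W).\tag{11}$$

By (C2)–(C4), Theorem 2 applies at every $t$ with $Y=\Pi\circ\varphi_t$. The two runs that it provides have the same ROM state at time $t$, so they have the same positions by (C1). All the opposite vectors must therefore be velocities. This gives $3m-n\le m$ and
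$$\|w(\varphi_t(x))-w(\varphi_t(x'))\|\ge2v\sqrt{3m-n}.$$
The prediction $\hat w$ is the same for both runs, so the triangle inequality yields
$$\max\big\{\|\mathbf e(\varphi_t(x))\|,\ \|\mathbf e(\varphi_t(x'))\|\big\}\ge v\sqrt{3m-n}.\tag{12}$$
Combining (11) with (12) and letting $t\to\infty$ proves (9).

The gain condition in (3) gives $1/\mu\ge\varepsilon/(4\lambda\rho)$. Thus $4\alpha\Gamma\ge\sigma\delta^2+\varepsilon\iota/(\lambda\rho)$. By the Cauchy–Schwarz inequality, $E^2\le4\alpha\Gamma(\ell_g^2/\varepsilon+\ell_d^2/\sigma)$, and (10) follows. ∎

When the vehicles must avoid each other, they can play the part of the obstacles.

**Corollary 1.** *Let $m\ge2$, and suppose that only $o_1$ is present or that there are no obstacles. Omit the absent centers from the definition of $\mathcal P$. Replace (C4) by the requirement that, on $\mathcal W$, the vehicle positions and any remaining center are pairwise distinct. Then every certificate of order $n$ satisfies*
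$$E\ge v\sqrt{(3m-1-n)_+}\ \ \text{with one obstacle},\qquad E\ge v\sqrt{(3m-3-n)_+}\ \ \text{with none}.$$

*Proof.* Let $m'=m-1$ in the first case and $m'=m-2$ in the second. Take $z$ from Lemma 2 for $m'$ vehicles, or the empty list if $m'=0$. For $\vartheta\in\mathbb R$, form the points
$$(m+1)De^{\mathrm i\vartheta}\,(0,1,z_1,\dots,z_{m'}).$$
The first point is $o_1$ if that obstacle is present, and all other points are vehicles. The resulting formation lies in $\mathcal P$.

In place of (8), use the vector from the first point to the second, the vectors from these two points to each remaining point, and the $m$ velocities. None of them vanishes on $\mathcal W$. Their initial arguments are $\vartheta$, the arguments of Lemma 2 shifted by $\vartheta$, and the headings $\theta$. These form a spreading map in $1+2m'+m$ parameters, which is $3m-1$ or $3m-3$. The proofs of Theorems 2 and 3 now apply with this number in place of $3m$. ∎

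**Example 2.** Continuing Example 1, model each vehicle by a single integrator, the ROM used in [1]. With two obstacles, (9) becomes
$$\iota/(\lambda\rho)\ge mv^2.$$
This is exactly the squared tracking error produced by the command $\kappa=0$. Thus no certificate with this ROM has a smaller residual error than one that commands a fleet unable to stop to stand still. With mutual avoidance alone, Corollary 1 gives $\iota/(\lambda\rho)\ge(m-3)v^2$.

**Remark 1.** Theorem 2 also applies to planner–tracker schemes in which the planner has its own state and matches the positions only approximately. Suppose that the vehicles stay at distance at least $r$ from both centers. Suppose also that the planner state at time $t$ depends continuously on the launch state and determines each position with error less than $r$. Opposite bearings would place a vehicle at two positions at least $2r$ apart, which is impossible for a single planner state. Hence the opposite vectors are again velocities, and (12) holds for any velocity prediction made from that state.

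One may try to escape Theorem 3 by leaving some launch states uncertified, and we do not rule this out. As for autoencoders [12], however, Lipschitz bounds prevent the omitted set from being arbitrarily thin.

**Corollary 2.** *Suppose that $\mathcal X$ has a metric for which $p$ and $\mathbf e$ are $C$-Lipschitz. Suppose that each $\varphi_t$, $t\ge0$, is defined on $\mathcal X$ and is $e^{\Lambda t}$-Lipschitz, with $\Lambda\ge0$. Assume all of Definition 1 except (C3), with $n<3m$ and with all vehicles at distance at least $r>0$ from both centers on $\mathcal W$. If*
$$E_0:=v\sqrt{3m-n}-E>0,\qquad \ell_g\sqrt{\beta/\rho}\;e^{-\lambda T/2}\le E_0/2$$
*for some $T\ge0$, then some launch state is at distance at least $\min\{r,E_0/2\}\,e^{-\Lambda T}/C$ from $\mathcal W$.*

*Proof.* Otherwise, throughout $[0,T]$, every run from $\mathcal K$ is at distance less than $\min\{r,E_0/2\}/C$ from a run in $\mathcal W$. It then avoids both centers, so Theorem 2 applies and gives (12) at time $T$. On the other hand, (11) and the Lipschitz bound give $\|\mathbf e(\varphi_T(x))\|<E+E_0$ for every $x\in\mathcal K$. This contradicts (12). ∎

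## V. Attaining the Bound

We return to the fleet (5). Fix a turning radius $R>0$ and put $\omega_0=v/R$. The *turn centers* $c_j=p_j+\mathrm iRe^{\mathrm i\theta_j}$ satisfy
$$\dot c_j=R(\omega_0-\omega_j)e^{\mathrm i\theta_j},\qquad\dot\theta_j=\omega_j.\tag{13}$$
Steering these centers is a standard device [20], as is the use of a constant turn for collision avoidance [21]. We add a cross term to obtain a strict decrease.

**Lemma 3.** *Let $H$ be a smooth real function on an open set $\mathcal O\subseteq\mathbb C^m$, and let $Z\subset\mathcal O$ be compact. With $G_j=e^{-\mathrm i\theta_j}\nabla_{c_j}H(c)\in\mathbb C$, define*
$$\omega^\eta_j=\omega_0+\frac\eta R\operatorname{Re}G_j,\qquad H_\eta=H-\frac{\eta}{4\omega_0}\sum_j\operatorname{Im}(G_j^2).$$
*For all sufficiently small $\eta>0$, the derivative along (13) with $\omega=\omega^\eta$ satisfies $\dot H_\eta\le-\frac\eta4\|\nabla H\|^2$ whenever $c\in Z$.*

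*Proof.* We have $\dot c_j=-\eta(\operatorname{Re}G_j)e^{\mathrm i\theta_j}$, so $\dot H=-\eta\sum_j(\operatorname{Re}G_j)^2$. Uniformly for $c\in Z$ and all headings, $\dot G_j=-\mathrm i\omega_0G_j+O(\eta\|\nabla H\|)$. Therefore
$$\dot H_\eta=-\eta\sum_j\Big[(\operatorname{Re}G_j)^2-\tfrac12\operatorname{Re}(G_j^2)\Big]+O(\eta^2\|\nabla H\|^2)=\Big(-\frac\eta2+O(\eta^2)\Big)\|\nabla H\|^2.\qquad∎$$

**Theorem 4.** *Consider the fleet (5), and let $r,R>0$ satisfy $D>r+4R$.*

*(a) For each $2m\le n\le3m$ there is a certificate of order $n$ with $\delta=0$ and $E=v\sqrt{3m-n}$. On its set $\mathcal W$, each vehicle is at distance at least $r$ from the other vehicles and from both obstacle centers.*

*(b) For $n=3m$, such a certificate exists with $\mathcal W$ a compact set of the form (4), with $\Gamma=0$ and with (3) holding on $\{h\ge0\}$.*

*(c) If (C4) is dropped and no separation is required, the single integrator, of order $2m$, meets the rest of Definition 1 with $E=0$.*

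Part (a) shows that (9) is sharp at every order. An optimal use of the coordinates beyond the positions is to store $n-2m$ headings and predict nothing about the others. Part (b) shows that the barrier construction of [1] reaches the least order at which zero residual error is possible. Part (c) shows that the lower bound is caused by the avoidance requirement. We do not claim that (10) is sharp.

*Proof.* **(a)** Use the interface $u_j=-\frac\lambda2(\omega_j-\omega_0)$, with $\lambda$ so large that $4v/\lambda\le D-r-4R$. From a launch state, $|\dot c_j|=ve^{-\lambda t/2}$. Each vehicle therefore remains within $2R+2v/\lambda$ of its initial position. The forward orbit $\mathcal W$ of $\mathcal K$ is thus invariant and relatively compact, and it has the stated clearances.

Let $J=n-2m$. For $j\le J$, use the Dubins model with $\kappa_j=\omega_0$. For $j>J$, use the single integrator with $\kappa_j=0$. This ROM has order $n$ and $d=0$. The function
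$$V=\|\psi-\kappa\|^2=\sum_{j\le J}(\omega_j-\omega_0)^2+(3m-n)v^2$$
satisfies (2) with $\rho=1$ and $\iota=\lambda(3m-n)v^2$. Take $\beta>\max_{\mathcal K}V$. Finally, $\ell_d$ is finite, $\ell_g=1$ when $n<3m$, and $\ell_g=0$ when $n=3m$. Hence $E=v\sqrt{3m-n}$.

**(b)** Let $\mathcal O$ be the open set on which the turn centers are more than $r+2R$ from each other and from $o_1,o_2$. Every launch state has $c\in\mathcal O$, and $c\in\mathcal O$ implies the stated clearances. Choose a smooth $H:\mathcal O\to[0,\infty)$ with compact sublevel sets. By Sard's theorem, it has a regular value $H_0>1+\max_{\mathcal K}H(c)$.

Apply Lemma 3 with $Z=\{H\le H_0+1\}$, taking $\eta$ small enough that also $|H_\eta-H|<1/4$ for $c\in Z$. Let $\chi:\mathbb C^m\to[0,1]$ be smooth, equal to $1$ on $\{H\le H_0+1/2\}$, and supported in $Z$. On the Dubins ROM of order $3m$, define
$$h=\chi\,(H_0-H_\eta)-(1-\chi),\qquad\kappa=\chi\,\omega^\eta.$$
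Then $h>0$ on $\Pi(\mathcal K)$. The set $\{h\ge0\}$ is compact, and $\chi=1$ in a neighborhood of it. On this set, Lemma 3 gives
$$L_fh+L_gh\,\kappa+h\ge\tfrac\eta4\|\nabla H\|^2+h.$$
The right side is positive. Indeed, $h=0$ and $\nabla H=0$ would imply $H=H_\eta=H_0$, contrary to the choice of $H_0$. By compactness, the first inequality of (3) holds on $\{h\ge0\}$ with $\alpha=1$ and sufficiently large $\varepsilon,\sigma$.

Put $V=\|\omega-\kappa\|^2$, and choose $\mu$ so large that $B=h\circ\Pi-V/\mu$ is positive on $\mathcal K$. Set
$$\lambda=1+\frac{\varepsilon\mu}4,\qquad u=D\kappa\,(f+g\omega)-\frac\lambda2(\omega-\kappa).$$
Then $\dot V=-\lambda V$, so (2) holds with $\rho=1$ and $\iota=0$. On the compact set $\mathcal W=\{B\ge0\}$ we have $h\ge0$. Completing the square as in [1] gives
$$\dot B>-h-\frac\varepsilon4V+\frac\lambda\mu V=-B.$$
Hence $\mathcal W$ is forward invariant, and its solutions exist for all time. For $\beta>\mu\max h$, it is the set (4) with $\Gamma=0$.

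**(c)** Take $\Pi=p$, $\psi=w$ and $\kappa(p)=\mathrm i\omega_0p$. Then $d=0$ and
$$\psi-\kappa=-\mathrm i\omega_0c.$$
Use $H=\frac12\|c\|^2$ in Lemma 3, and set $\tilde\omega=\omega-\omega^\eta$ and $V=H_\eta+\|\tilde\omega\|^2$. For $0<\eta\le\omega_0$ we have $\frac14\|c\|^2\le H_\eta\le\|c\|^2$. The first inequality of (2) therefore holds with $\rho=1/(4\omega_0^2)$.

Choose $\beta$ larger than $V$ on $\mathcal K$ for all such $\eta$. The set $\Omega_\beta$ is compact, and on it $c$ lies in $Z=\{\|c\|^2\le4\beta\}$. Now fix $\eta\le\omega_0$ small enough for Lemma 3 on this $Z$.

Since $H_\eta$ is quadratic in $c$ and (13) is affine in $\omega$, there is a constant $C_0$ such that, along (5) on $\Omega_\beta$,
$$\dot H_\eta\le-\tfrac\eta4\|c\|^2+C_0\|c\|\|\tilde\omega\|\le-\tfrac\eta8\|c\|^2+\frac{2C_0^2}{\eta}\|\tilde\omega\|^2.$$
The derivative $\dot\omega^\eta$ is a smooth function of the state, so we may use the interface
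$$u=\dot\omega^\eta-\Big(\frac{C_0^2}{\eta}+\frac{\eta}{16}\Big)\tilde\omega.$$
It gives $\dot V\le-\frac\eta8(\|c\|^2+\|\tilde\omega\|^2)\le-\frac\eta8V$ on $\Omega_\beta$. Thus $\iota=0$, and $\mathcal W=\Omega_\beta$ satisfies (C2) and (C3). ∎

## VI. Conclusions

We studied minimum-speed planar fleets under locally Lipschitz feedback, with ROMs that determine the positions and certificates that cover all launch states. In this class, avoiding two obstacles forces a residual error of at least $v\sqrt{3m-n}$, and the fleet (5) attains this value for every $2m\le n\le3m$. For that fleet, safety raises the order needed for zero residual error from two states per vehicle to three. It remains open whether the offsets $1$ and $3$ in Corollary 1 can be reduced, and what trade-off holds for hybrid interfaces.
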